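# SPACE-FILLING SOLUTION MAPPINGS AND THE LIMITS OF ERROR BOUNDS FOR A CLASS OF SMOOTH MIXED PARAMETRIC VECTOR QUASI-EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Duy, Hien and Tam (2022) proved a square-root error bound for strongly monotone mixed parametric vector quasi-equilibrium problems whose $m$ components have a common solution. They proposed studying the Hölder continuity of the solution mapping. We determine how much regularity their hypotheses give when the data are smooth, the $m$ component gradients are linearly independent in $\mathbb R^n$, and the feasible set at the solution is a Lipschitz function of $k$ parameters. The possible solution mappings with values in the interior of the domain are exactly the $1/2$-Hölder maps whose increments along these gradients satisfy a Lipschitz bound. For every such system of criteria, the largest possible Hausdorff dimension of the set swept by the solution is
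$$\min\{2k,\ k+(n-m)/2,\ n\}.$$
This set can contain a ball if and only if $2k\ge n+m$. The borderline construction also gives a $1/2$-Hölder map from the $k$-cube onto a neighborhood in any step-two Carnot group of homogeneous dimension $2k$.

**Keywords:** *Error bound, Hölder continuity, regularized gap function, solution mapping, space-filling map.*

## 1. Introduction and preliminaries

For a variational inequality with operator $h$ and feasible set $K$, Fukushima (1992) introduced the regularized gap function
$$\sup_{y\in K}\{\langle h(x),x-y\rangle-\theta\|x-y\|^2\}.$$
Under strong monotonicity, a multiple of its square root bounds the distance to the solution (Yamashita and Fukushima (1997)). A square root also appears in the Hölder estimates for solutions on moving feasible sets. For such estimates and their extensions, see Yen (1995), Lee *et al.* (1998), Anh and Khanh (2006), and Mordukhovich and Nghia (2016). Duy *et al.* (2022) extended the error bound to the problem below and suggested investigating its solution mapping.

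Let $A\subset\mathbb R^n$ be compact and convex with nonempty interior, let $\Gamma=[0,1]^k$, and let $K:A\times\Gamma\to2^A$ have nonempty compact convex values. For $i=1,\dots,m$, put
$$F_i(\gamma,x,y)=H_i(x,y)+\langle T_i(\gamma,x),\kappa(y,x)\rangle,$$
where $H_i(x,x)=0$ and $\kappa(x,y)=-\kappa(y,x)$. The problem $(\mathrm{MPVQEP})_\gamma$ asks for $x\in K(x,\gamma)$ such that
$$(F_1(\gamma,x,y),\dots,F_m(\gamma,x,y))\notin-\operatorname{int}\mathbb R^m_+,\quad\forall y\in K(x,\gamma).$$
Its solution set is $S(\gamma)$. A point $x\in K(x,\gamma)$ is a *common solution* if every $F_i(\gamma,x,\cdot)$ is nonnegative on $K(x,\gamma)$.

We fix criteria satisfying the following assumptions.

**(A1)** Each $F_i$ is convex in $y$, and there is $\sigma>0$ with $F_i(\gamma,x,y)+F_i(\gamma,y,x)\le-\sigma\|x-y\|^2$.

**(A2)** Each $F_i$ is the restriction of a $C^3$ function. The vectors $G_i(\gamma,x)=\nabla_yF_i(\gamma,x,y)|_{y=x}$, $i=1,\dots,m$, are linearly independent at every point of $\Gamma\times A$.

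Let $x_0$ be a common solution such that $x_0\in K(x,\gamma)$ for all $x\in K(x_0,\gamma)$, and let $0<\theta<\sigma$. The error bound of Duy *et al.* (2022, Theorem 2), in which $\sigma$ is the sum of the moduli of $H$ and $T$, reads
$$\|x-x_0\|\le\sqrt{\frac{\Omega_\theta(\gamma,x)}{\sigma-\theta}},\quad x\in K(x_0,\gamma),\tag{1}$$
where
$$\Omega_\theta(\gamma,x)=\max_{y\in K(x,\gamma)}\Big\{\min_i\,(-F_i(\gamma,x,y))-\theta\|x-y\|^2\Big\}.$$

These hypotheses alone do not make a choice of solutions continuous, since they hold at every point when $K(x,\gamma)=\{x\}$. We therefore control the feasible set at the solution.

**Definition 1.** A map $x:\Gamma\to A$ is an *admissible solution mapping* if there is a constraint map $K$ such that

(a) $x(\gamma)$ is a common solution for every $\gamma$;

(b) $x(\gamma)\in K(y,\gamma)$ whenever $y\in K(x(\gamma),\gamma)$;

(c) $\gamma\mapsto K(x(\gamma),\gamma)$ is Lipschitz for the Hausdorff distance.

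In all our examples $K$ is independent of $x$. Then (b) is automatic, and (A1) gives $S(\gamma)=\{x(\gamma)\}$.

In this paper, we characterize the admissible solution mappings into $\operatorname{int}A$ (Theorem 1). We then show that, for every system satisfying (A1) and (A2), the largest Hausdorff dimension of $x(\Gamma)$ is
$$d_*=\min\Big\{2k,\ k+\frac{n-m}{2},\ n\Big\}$$
(Theorems 2 and 3). A Lipschitz map needs $n$ parameters to reach every point of a ball, and $1/2$-Hölder continuity only shows that $n/2$ are necessary. For admissible solution mappings the exact number is $\lceil(n+m)/2\rceil$ (Corollary 1).

We need two more definitions. Write $\mathbb T^q=\mathbb R^q/\mathbb Z^q$, and denote the Lebesgue measure of a set $E$ by $|E|$.

**Definition 2.** A map $u:\mathbb T^q\to\mathbb R^p$ is *$\varepsilon$-uniform* if $\sup\|u-\tilde u\|\le\varepsilon$ for some measurable $\tilde u$ whose reduction modulo $\mathbb Z^p$ sends Lebesgue measure on $\mathbb T^q$ to Lebesgue measure on $\mathbb T^p$.

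**Definition 3.** Let $u=\sum_{j\ge0}Y_j$ be a series of smooth maps from a cube or a torus into $\mathbb R^d$. Put $u_j=\sum_{i\le j}Y_i$ and $\bar u_j=(u_{j-1}+u_j)/2$. Define the *area sums*
$$W_j^{acl}=\sum_{i=1}^j\big(Y_i^a\,\partial_l\bar u_i^c-Y_i^c\,\partial_l\bar u_i^a\big),\quad a<c,$$
where superscripts on $Y_i$ and $\bar u_i$ denote coordinates. The series is *balanced* if, for some $b\ge2$ and $C$,
$$\|Y_j\|\le Cb^{-j},\qquad\|DY_j\|\le Cb^j,\qquad|W_j^{acl}|\le C\quad\text{for all }j,a,c,l.$$

A balanced series is $1/2$-Hölder: for points at distance $h$, split it where $b^{-2j}$ is comparable to $h$. It remains balanced under affine substitutions in the variable and linear maps of the values. It also remains balanced after multiplication by a smooth function $\chi$. Indeed, the $i$-th term of an area sum is then multiplied by $\chi^2$ and changed by $O(b^{-i})$.

We use the following known facts.

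**(F1)** (See McDiarmid (1989).) Let $f$ be a function of finitely many independent random vectors, and suppose that changing the $a$-th vector changes $f$ by at most $c_a$. Then $\mathbb P(|f-\mathbb Ef|>t)\le2\exp(-2t^2/\sum c_a^2)$.

**(F2)** (Lovász local lemma; see Alon and Spencer (2016).) Consider finitely many events, each determined by some members of an independent family of variables. Suppose that each has probability at most $1/(\mathrm e(N+1))$ and shares variables with at most $N$ others. Then, with positive probability, none occurs.

**(F3)** (See Mattila (1995), Theorem 7.7.) Let $E\subset\mathbb R^d\times\mathbb R^m$ be compact. If its sections over all points of a cube in $\mathbb R^d$ have Hausdorff dimension at least $t>0$, then $\dim_HE\ge d+t$.

## 2. Error bounds and solution mappings for $(\mathrm{MPVQEP})_\gamma$

Let $\Omega_\theta^{(i)}$ be the gap function formed from $F_i$ alone. We first keep a term that is discarded in the proof of (1). Under the hypotheses of (1),
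$$(\sigma-\theta)\|x-x_0\|^2+|\langle G_i(\gamma,x_0),x-x_0\rangle|\le\Omega_\theta^{(i)}(\gamma,x).\tag{2}$$
To see this, take $y=x_0$ in the maximum and use (A1) to get
$$\Omega_\theta^{(i)}(\gamma,x)\ge F_i(\gamma,x_0,x)+(\sigma-\theta)\|x-x_0\|^2.$$
The convex function $F_i(\gamma,x_0,\cdot)$ attains its minimum $0$ over $K(x_0,\gamma)$ at $x_0$. Hence $F_i(\gamma,x_0,x)\ge\langle G_i(\gamma,x_0),x-x_0\rangle\ge0$, and (2) follows.

The next theorem shows that no further improvement of the error bound can impose another restriction on solution mappings into $\operatorname{int}A$.

**Theorem 1.** *Assume (A1) and (A2). Every admissible solution mapping satisfies, for some $C$ and all $\gamma,\gamma'\in\Gamma$,*
$$\|x(\gamma')-x(\gamma)\|^2+\max_i|\langle G_i(\gamma,x(\gamma)),x(\gamma')-x(\gamma)\rangle|\le C\|\gamma'-\gamma\|.\tag{3}$$
*Conversely, every map $x:\Gamma\to\operatorname{int}A$ satisfying (3) is admissible, with $K$ independent of $x$.*

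**Proof.** (a) Let $x(\cdot)$ be admissible. We may replace $K(y,\gamma)$ by $K_\gamma=K(x(\gamma),\gamma)$ for all $y$. Put $h=\|\gamma'-\gamma\|$, and choose $y\in K_\gamma$ within $Ch$ of $x(\gamma')$.

Every point of $K_\gamma$ is within $Ch$ of $K_{\gamma'}$, where $F_i(\gamma',x(\gamma'),\cdot)\ge0$. Since $F_i$ is Lipschitz, $\Omega_\theta^{(i)}(\gamma,y)\le C'h$. Apply (2) at $y$. Replacing $y$ by $x(\gamma')$ changes its left side by $O(h)$, which gives (3).

(b) Suppose that (3) holds with constant $C$. Put $g_i(\gamma)=G_i(\gamma,x(\gamma))$ and consider the compact convex sets
$$M(\gamma)=\{y\in A:\langle g_i(\gamma),y-x(\gamma)\rangle\ge0,\ i=1,\dots,m\}.$$
By (A2) and compactness, there are uniformly bounded vectors $v_\beta$, $\beta\in\Gamma$, with $\langle g_i(\beta),v_\beta\rangle=2$ for all $i$. Set
$$p_\beta(\gamma)=x(\beta)+C\|\gamma-\beta\|v_\beta.$$
The maps $g_i$ are uniformly continuous, and $x(\Gamma)$ is a compact subset of $\operatorname{int}A$. So there is $r>0$ such that $\langle g_i(\gamma),v_\beta\rangle\ge1$ and $p_\beta(\gamma)\in A$ whenever $\|\gamma-\beta\|\le r$. For these $\gamma$, (3) gives $p_\beta(\gamma)\in M(\gamma)$.

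A finite Lipschitz partition of unity combines some of these local selections into a Lipschitz selection $p$ of $M$ on $\Gamma$. Put $\varphi_\beta(\gamma)=\max\{0,1-\|\gamma-\beta\|/r\}$. The maps
$$\hat p_\beta=\varphi_\beta p_\beta+(1-\varphi_\beta)p$$
are selections of $M$ with a common Lipschitz constant, and $\hat p_\beta(\beta)=x(\beta)$. Therefore
$$K(\gamma)=\overline{\operatorname{conv}}\{\hat p_\beta(\gamma):\beta\in\Gamma\}$$
is Lipschitz, and $x(\gamma)\in K(\gamma)\subset M(\gamma)$. By convexity, $F_i(\gamma,x(\gamma),y)\ge\langle g_i(\gamma),y-x(\gamma)\rangle\ge0$ on $K(\gamma)$. □

**Theorem 2.** *Assume (A1) and (A2), and let $x$ be admissible. For $0<\varepsilon\le1$, the set $x(\Gamma)$ can be covered by $O(\varepsilon^{-d_*})$ balls of radius $\varepsilon$. In particular, $\dim_Hx(\Gamma)\le d_*$.*

**Proof.** The bounds $O(\varepsilon^{-n})$ and $O(\varepsilon^{-2k})$ follow from boundedness and $1/2$-Hölder continuity. For the remaining bound, divide $\Gamma$ into $O(\varepsilon^{-k})$ cubes of side at most $\varepsilon$. By (3) and (A2), the image of each cube lies in a box with $m$ sides $O(\varepsilon)$ and $n-m$ sides $O(\sqrt\varepsilon)$. Such a box needs $O(\varepsilon^{-(n-m)/2})$ balls. □

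## 3. Space-filling solution mappings for $(\mathrm{MPVQEP})_\gamma$

If $G_i=\nabla f_i$ is independent of $\gamma$, then (3) says that $x$ is $1/2$-Hölder and each $f_i\circ x$ is Lipschitz. One can then use products of Peano curves inside the common level sets of the $f_i$.

For general equilibrium problems there are no such level sets. Following a small loop orthogonally to the $G_i$ produces a transversal displacement governed by the area of the loop, and these displacements can accumulate over all scales. We construct a space-filling map whose area sums stay bounded. The first step improves the uniformity of a map by a perturbation of controlled size.

**Lemma 1.** *For each $q\ge1$ there is $C_0=C_0(q)$ with the following property. Let $\delta,\tau,w$ be reciprocals of positive integers, with $\delta\le\tau$. Let $\nu$ be an integer such that $\nu w^2\ge L_0$, where $L_0=L_0(q,\delta,\tau)$ is sufficiently large. Suppose that $u:\mathbb T^q\to\mathbb R^{2q}$ is continuous and $\delta w$-uniform, and that*
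$$\|u(s)-u(s')\|\le\tau w\quad\text{whenever }\|s-s'\|\le\delta/\nu.\tag{4}$$
*Then there is a smooth $X:\mathbb T^q\to\mathbb R^{2q}$ such that $u+X$ is $C_0\delta\tau w$-uniform and*
$$\|X\|\le C_0w,\qquad\|DX\|\le C_0w\nu,\qquad\|D^2X\|\le C_0w\nu^2/\delta.\tag{5}$$

**Proof.** Put $p=2q$ and $\varepsilon=\delta\tau w$. Constants $C$ depend only on $q$. Preimages of subsets of $\mathbb T^p$ are taken after reduction modulo $\mathbb Z^p$.

*Step 1: a random perturbation.* Take $\tilde u$ from Definition 2 and put $f=\tilde u-u$. Let $v=f*\rho$, where $\rho$ is a standard even mollifier of radius $\delta/\nu$.

Divide $\mathbb T^q$ into cubes of side $1/\nu$, indexed by $a$. Let $\chi_a$ be a scaled copy of a fixed smooth function, equal to $1$ on the $a$-th cube and supported inside its concentric double. Take independent variables $\zeta_{acl}$, uniform on $[0,1]$, and define
$$\xi^c(s)=w\sum_{l=1}^5\sin\Big(2\pi\sum_a\chi_a(s)\zeta_{acl}\Big),\quad c=1,\dots,p.$$
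Then $X=v+\xi$ satisfies (5) for every outcome.

At each $s$, some $\chi_a(s)$ equals $1$. The inner sums are therefore independent and uniform modulo $1$. Hence $\xi(s)$ has a density $\psi_w=w^{-p}\psi(\cdot/w)$ that does not depend on $s$. The function $\psi$ is even and compactly supported. It is $C^1$, because each coordinate of $\xi(s)/w$ has characteristic function $J_0(t)^5=O(|t|^{-5/2})$, where $J_0$ is the Bessel function.

Let $\omega$ be the image in $\mathbb T^p$ of Lebesgue measure under $u+X$. Since $\|u+v-\tilde u\|\le2w$ and $\tilde u$ preserves measure, $\mathbb E\omega$ has density at most $C$.

*Step 2: the expected measure.* Let $\phi$ be Lipschitz on $\mathbb T^p$. Put
$$g=\phi*\psi_w,\qquad M(y)=\sup_{\|y'-y\|\le3w}\|D^2g(y')\|.$$
Placing one derivative on each factor of the convolution gives $\int M\le Cw^{-1}\|\nabla\phi\|_{L^1}$. Since $u+v=\tilde u+(v-f)$, Taylor's formula gives
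$$\int\phi\,d\mathbb E\omega-\int\phi=\int\langle\nabla g(\tilde u),v-f\rangle\,ds+O\Big(\delta^2w^2\int M\Big).$$
The first integral on the right equals
$$\int\big\langle(\nabla g\circ\tilde u)*\rho-\nabla g\circ\tilde u,\ f\big\rangle\,ds.$$
By (4), $\tilde u$ varies by at most $3\tau w$ over distance $\delta/\nu$. This integral is thus at most $3\tau\delta w^2\int M$ in absolute value. Consequently,
$$\Big|\int\phi\,d\mathbb E\omega-\int\phi\Big|\le C\varepsilon\|\nabla\phi\|_{L^1}.\tag{6}$$

*Step 3: choice of an outcome.* Divide $\mathbb T^p$ into coarse cubes $R$ of side $w$ and fine cubes $Q$ of side $\varepsilon$. Let $\omega_R$ be the part of $\omega$ coming from $\tilde u^{-1}(R)$. It has mass $w^p$ and is supported within distance $Cw$ of $R$. We claim that some outcome satisfies
$$|\omega_R(Q)-\mathbb E\omega_R(Q)|\le\delta\tau\varepsilon^p\quad\text{for all }R,Q.\tag{7}$$
Only pairs at distance at most $Cw$ need to be considered.

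Changing the vector $(\zeta_{acl})_{c,l}$ changes $\omega_R(Q)$ by at most $c_a=|\tilde u^{-1}(R)\cap\operatorname{supp}\chi_a|$. We have $c_a\le(2/\nu)^q$ and $\sum c_a\le2^qw^p$. By (F1) and $p=2q$, a given pair violates (7) with probability at most
$$2\exp\big(-2\cdot4^{-q}(\delta\tau)^{2p+2}(\nu w^2)^q\big).$$
By (4), the set $\tilde u(\operatorname{supp}\chi_a)$ has diameter at most $Cw/\delta$. The number of events sharing variables with a given one is therefore bounded in terms of $q,\delta,\tau$. For large $L_0$, (F2) proves the claim. Fix such an outcome.

Let $\bar\phi$ be the function equal on each fine cube to the average of $\phi$ there. The fine cubes relevant to $R$ have lifts in a concentric cube $R^*\subset\mathbb R^p$ of side $Cw$. Let $\phi_R$ be the average of the periodic function $\phi$ on $R^*$. Since $\omega_R-\mathbb E\omega_R$ has total mass zero, (7) and the Poincaré inequality give
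$$\Big|\int\bar\phi\,d(\omega_R-\mathbb E\omega_R)\Big|\le\delta\tau\int_{R^*}|\phi-\phi_R|\le C\varepsilon\int_{R^*}\|\nabla\phi\|.$$
Sum over $R$, using the bounded overlap of the cubes $R^*$. The density bound of Step 1 and the Poincaré inequality on fine cubes also give $\int|\bar\phi-\phi|\,d\mathbb E\omega\le C\varepsilon\|\nabla\phi\|_{L^1}$. Together with (6), this yields
$$\int\bar\phi\,d\omega\le\int\phi+C_1\varepsilon\|\nabla\phi\|_{L^1},\qquad C_1=C_1(q).\tag{8}$$

*Step 4: matching with Lebesgue measure.* Put $t=6^pC_1\varepsilon$. Let $E$ be a nonempty union of fine cubes, and let $Z=\{\operatorname{dist}(\cdot,E)\ge2t\}$. We show that $\omega(E)\le1-|Z|$, assuming as we may that $Z\ne\emptyset$. Put
$$Z_1=\{0<\operatorname{dist}(\cdot,Z)\le t\},\qquad Z_2=\{t<\operatorname{dist}(\cdot,Z)\le2t\}.$$
Choose a maximal $t$-separated subset of $\{\operatorname{dist}(\cdot,Z)=t/2\}$. The open balls of radius $t/2$ about its points are disjoint and lie in $Z_1$. The balls of radius $3t$ cover $Z_2$. Hence $|Z_2|\le6^p|Z_1|$.

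The function $\phi=\min\{1,(\operatorname{dist}(\cdot,Z)/t-1)_+\}$ equals $1$ on $E$, so (8) gives
$$\omega(E)\le1-|Z|-|Z_1|+C_1\varepsilon|Z_2|/t\le1-|Z|.$$

This is Hall's condition for the masses $\omega(Q)$ and the $2t$-neighborhoods of the cubes $Q$. Apply the max-flow min-cut theorem to the finite partition generated by these neighborhoods. It gives disjoint measurable sets $E_Q$, with $|E_Q|=\omega(Q)$, each contained in the neighborhood of its cube.

Map each $(u+X)^{-1}(Q)$ of positive measure into $E_Q$ in a measure-preserving way, and take the lift nearest to $u+X$. On the remaining null set keep $u+X$. The resulting map preserves measure and lies within $2t+\sqrt p\,\varepsilon$ of $u+X$. □

**Lemma 2.** *For every $q\ge1$, there is a balanced series $u:\mathbb T^q\to\mathbb R^{2q}$ whose image has nonempty interior.*

**Proof.** Constants $C$, including those in $O(\cdot)$, depend only on $q$. Fix an integer $b$ that is large in terms of $q$, and put
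$$\delta=b^{-6},\qquad\tau=b^{-2},\qquad w_j=b^{-j}.$$
Choose a smooth $\delta w_1$-uniform map $Y_0$. For example, traverse a measure-preserving Peano curve in $[0,1]^{2q}$ (see Milne (1980)) forward and backward as a function of $s_1$, and approximate it uniformly. Then choose an integer $L\ge L_0(q,\delta,\tau)$ with $\|DY_0\|\le L$ and $\|D^2Y_0\|\le L^2$. Put $\nu_j=Lb^{2j}$, so that $\nu_jw_j^2=L$.

For $j\ge1$ we take $Y_j=X_j+P_j$. The term $X_j$ comes from Lemma 1, and $P_j$ cancels one area sum. We set $P_j=0$ unless $j\in\{16,24,32,\dots\}$. To these indices we assign the triples $(a,c,l)$, $a<c$, in cyclic order. If $j$ has the triple $(a,c,l)$, let $g_j$ be the mollification of $W_{j-8}^{acl}/L$ at radius $1/\nu_j$, and put
$$P_j=w_j\Big(\sqrt b\cos(2\pi\nu_js_l)\,e_a-\frac{g_j}{\pi\sqrt b}\sin(2\pi\nu_js_l)\,e_c\Big).$$

At step $j$ we choose $X_j$ and then $P_{j+8}$. The induction hypothesis before this step has two parts. First, the sum of all terms already chosen,
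$$U_j=u_{j-1}+P_j+\dots+P_{j+7},$$
is $\delta w_j$-uniform. Second, every $g_i$ already chosen satisfies, for its triple,
$$|g_i|\le b,\qquad\|Dg_i\|\le\nu_i,\qquad\|D^2g_i\|\le C\nu_i^2,\qquad|Lg_i-W_{i-8}^{acl}|\le L.\tag{9}$$
Here $C$ depends only on the mollifier. Both parts hold for $j=1$. By (9),
$$\|P_i\|\le2\sqrt b\,w_i,\qquad\|DP_i\|\le C\sqrt b\,w_i\nu_i,\qquad\|D^2P_i\|\le C\sqrt b\,w_i\nu_i^2.$$

*Choice of $X_j$.* Over distance $\delta/\nu_j$, the map $u_{j-1}$ varies by at most $C\delta w_j$. The map $P_{j+i}$ varies by at most
$$C\sqrt b\,w_j\min\{b^{-i},b^{i-6}\}\le Cb^{-5/2}w_j.$$
Thus $U_j$ satisfies (4) with $w=w_j$ and $\nu=\nu_j$. Let $X_j$ be given by Lemma 1. For $1\le i\le j$ we now have
$$\|Y_i\|\le C\sqrt b\,w_i,\qquad\|DY_i\|\le C\sqrt b\,w_i\nu_i,\qquad\|D^2Y_i\|\le Cb^6w_i\nu_i^2.\tag{10}$$

*The area sums.* Expand the $i$-th term of an area sum using $\bar u_i=u_{i-1}+(X_i+P_i)/2$. The products of $Y_i$ with $Du_{i-1}$ are $O(L)$. The remaining products that contain $X_i$ or $DX_i$ are $O(\sqrt bL)$. If $i$ has the triple $(a,c,l)$, direct differentiation gives
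$$\tfrac12(P_i^a\,dP_i^c-P_i^c\,dP_i^a)=-Lg_i\,ds_l-\frac{w_i^2}{4\pi}\sin(4\pi\nu_is_l)\,dg_i.$$
The last term is $O(L)$. So at index $i$ every area sum changes by $O(\sqrt bL)$, and the one assigned to $i$, if any, also changes by $-Lg_i$.

There are no assigned indices strictly between $i-8$ and $i$. For the triple assigned to $i$, (9) therefore gives
$$W_i^{acl}=W_{i-8}^{acl}-Lg_i+O(\sqrt bL)=O(\sqrt bL).$$
Each area sum starts at zero and is reset in this way at intervals bounded in terms of $q$. Hence, for all triples,
$$|W_j^{acl}|\le C\sqrt bL\le bL.$$
Moreover, (10) and the bounds on $Y_0$ give $\|DW_j^{acl}\|\le Cb^7L\nu_j\le L\nu_{j+8}$. These two estimates prove (9) for $g_{j+8}$ whenever it is needed.

*Uniformity.* The map $U_{j+1}=U_j+X_j+P_{j+8}$ is uniform with error at most
$$C_0\delta\tau w_j+2\sqrt b\,w_{j+8}=\Big(\frac{C_0}b+\frac2{\sqrt b}\Big)\delta w_{j+1}\le\delta w_{j+1}.$$
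This completes the induction, and the series $u=\sum Y_j$ is balanced.

Since $U_j\to u$ uniformly, the image of $u$ modulo $\mathbb Z^{2q}$ is dense. It is also compact, so it is the whole torus. Countably many translates of the compact set $u(\mathbb T^q)$ thus cover $\mathbb R^{2q}$. By Baire's theorem this set has an interior point. □

Next, we lift a balanced series along an arbitrary smooth field of subspaces. For a map $f$ on $\Gamma$, write $\Delta f=f(\gamma')-f(\gamma)$.

**Lemma 3.** *Let $B:\mathbb R^k\times\mathbb R^d\times\mathbb R^m\to\mathbb R^{m\times d}$ be $C^2$ with compact support. Let $u=\sum Y_j:\Gamma\to\mathbb R^d$ be balanced, and let $\lambda:\Gamma\to\mathbb R^m$ be Lipschitz. There is $C$ such that, for each $0<\eta\le1$, some $z:\Gamma\to\mathbb R^m$ satisfies $\|z-\lambda\|\le C\eta$ and*
$$\|\Delta z-\Delta\lambda-\eta B(\gamma,\eta u(\gamma),z(\gamma))\Delta u\|\le C\eta\|\gamma'-\gamma\|.\tag{11}$$
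*Moreover, $z=\lambda$ wherever all $Y_j$ vanish.*

**Proof.** Absorb the factor $\eta$ into the $Y_j$, and put $w_j=b^{-j}$. Then $\|Y_j\|\le C\eta w_j$, $\|Du_j\|\le C\eta/w_j$, and the area sums are $O(\eta^2)$. Let $B_a$ be the columns of $B$, and put
$$B_{ac}=\partial_{u^a}B_c+(D_zB_c)B_a,\qquad R_{ac}=B_{ca}-B_{ac}.$$
Define $z_0=\lambda$, $x_j=(u_j,z_j)$ and
$$z_j=z_{j-1}+\sum_aB_aY_j^a+\frac12\sum_{a,c}B_{ac}Y_j^aY_j^c.$$
Here and below, coefficients without arguments are evaluated at $(\gamma,x_{j-1})$. Since $\|x_j-x_{j-1}\|\le C\eta w_j$, the maps $z_j$ converge uniformly to a map $z$. It has all the required properties except possibly (11).

Traverse the segment $[\gamma,\gamma']$ at unit speed. Denote derivatives along it, which exist almost everywhere, by dots. Put
$$E_j=\dot z_j-\dot\lambda-B(\cdot,x_j)\dot u_j.$$
Then $E_0=O(\eta)$. The chain rule and Taylor's formula give
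$$\dot B_a=\sum_cB_{ca}\dot u_{j-1}^c+O(1+\|E_{j-1}\|),\qquad B_c(\cdot,x_j)=B_c+\sum_aB_{ac}Y_j^a+O(\eta^2w_j^2).$$
Also, $\dot B_{ac}=O(w_j^{-1}+\|E_{j-1}\|)$. Differentiating the definition of $z_j$ and substituting these estimates, we obtain
$$E_j-E_{j-1}=\sum_{a<c}R_{ac}\big(Y_j^a\dot{\bar u}_j^c-Y_j^c\dot{\bar u}_j^a\big)+O\big(\eta w_j(1+\|E_{j-1}\|)\big).$$
The expression in the first parentheses is $V_j^{ac}-V_{j-1}^{ac}$, where $V_j^{ac}=\sum_l\dot\gamma_lW_j^{acl}=O(\eta^2)$. Put
$$\tilde E_j=E_j-\sum_{a<c}R_{ac}(\cdot,x_j)V_j^{ac}.$$
Since $R_{ac}$ is Lipschitz,
$$\|\tilde E_j-\tilde E_{j-1}\|\le C\eta w_j(1+\|\tilde E_{j-1}\|).$$
The $w_j$ are summable, so $\|E_j\|\le C\eta$ for all $j$.

Let $h=\|\gamma'-\gamma\|>0$, and choose $j$ with $w_j^2$ comparable to $h$. Put $B^*=B(\gamma,u(\gamma),z(\gamma))$. Since $\|\dot x_j\|\le C/w_j$, we have $\|B(\cdot,x_i)-B^*\|\le Cw_j$ on the segment for every $i\ge j$. Integrating $E_j$ gives
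$$\|\Delta z_j-\Delta\lambda-B^*\Delta u_j\|\le C\eta h.$$
At both endpoints, $\|z_i-z_{i-1}-B^*Y_i\|\le C\eta w_jw_i$ for $i>j$. These errors sum to $O(\eta h)$, which proves (11). □

**Theorem 3.** *For every system satisfying (A1) and (A2), there is an admissible solution mapping $x$, with $K$ independent of $x$, such that $\dim_Hx(\Gamma)=d_*$. If $d_*$ is an integer, it can be chosen so that the projection of $x(\Gamma)$ onto some $d_*$ coordinates has nonempty interior.*

**Proof.** Put $d=n-m$, and translate an interior point of $A$ to the origin. After permuting coordinates, write the matrix with rows $G_i$ as $(G_u,G_z)$. By (A2), we can arrange that the $m\times m$ block $G_z$ is invertible on the closure of $\Gamma_0\times V$. Here $\Gamma_0\subset\Gamma$ is a small open cube and $V\subset\operatorname{int}A$ is a ball about $0$. Extend $B=-G_z^{-1}G_u$ from this set to a compactly supported $C^2$ map.

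Suppose that $\lambda$ and all terms of a balanced series $u$ are supported inside a closed subcube of $\Gamma_0$. Replace $\lambda$ by a small positive multiple, and then take $\eta$ small in Lemma 3. The map $x=(\eta u,z)$ takes values in $V$, vanishes outside that subcube, and satisfies
$$\|\Delta x\|^2+\|\Delta z-\eta B(\gamma,x(\gamma))\Delta u\|\le\|\gamma'-\gamma\|.\tag{12}$$
For $\gamma\in\Gamma_0$, this implies (3), because
$$(G_u,G_z)\Delta x=G_z(\Delta z-\eta B\Delta u).$$
For $\gamma\notin\Gamma_0$, either $\Delta x=0$ or $\|\gamma'-\gamma\|$ is bounded below, so (3) holds again. By Theorem 1, $x$ is admissible. In view of Theorem 2, it remains to choose $u$ and $\lambda$ so that the image is large.

(a) *Suppose that $d_*$ is an integer.* Put
$$d'=\min\{2k,d\},\qquad q=\lceil d'/2\rceil,\qquad r=d_*-d'.$$
Each of the three possible expressions for $d_*$ gives $0\le r\le m$ and $q+r\le k$. On a closed subcube of $\Gamma_0$, choose affine coordinates
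$$(s,t,t')\in[0,1]^q\times[-1,1]^r\times[0,1]^{k-q-r}.$$
Let $u(s)$ consist of the first $d'$ coordinates of the map in Lemma 2, followed by zeros. If $d=0$, there is no $u$-component. Let $\lambda=c(t,0)$ with $c>0$ small. Extend both maps by these formulas and multiply them by a smooth cutoff that equals $1$ on the subcube and is supported in $\Gamma_0$.

For small $\eta$, the first $r$ coordinates of $z$ differ from $ct$ by at most $c/2$ on the subcube. For fixed $s$ and $t'$, Brouwer's theorem shows that they take every value in $[-c/2,c/2]^r$. Since $u$ depends only on $s$ there, the projection of $x(\Gamma)$ onto $d'+r=d_*$ coordinates has nonempty interior.

(b) *Suppose that $d_*$ is not an integer.* Then $d_*=k+d/2$ and $0<k-d/2<m$. For a large integer $b$, put
$$N=\big\lfloor\lfloor b^2/3\rfloor^k/b^d\big\rfloor,\qquad t_b=\frac{\log N}{\log b^2}.$$
Then $t_b\to k-d/2$ as $b\to\infty$. For large $b$ there is a set $\mathcal N\subset[0,1]^m$ of $N$ points that is $3b^{-2}$-separated in the maximum norm.

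Inside a closed cube $\Gamma_b\subset\Gamma_0$, choose $Nb^d$ cubes of relative side $b^{-2}$ whose doubles are disjoint and lie in its interior. Label them bijectively by pairs
$$(\xi,v)\in\{0,\dots,b-1\}^d\times\mathcal N.$$
Repeat this pattern inside each chosen cube. For each resulting cube $Q$, let $\chi_Q$ be a scaled copy of a fixed smooth function, equal to $1$ on $Q$ and supported in its double. Let $\mathcal Q_j$ be the $j$-th generation of cubes. Put $Y_0=0$ and
$$Y_j=b^{-j}\sum_{Q\in\mathcal Q_j}\xi(Q)\chi_Q,\qquad\lambda=\sum_{j\ge1}b^{2-2j}\sum_{Q\in\mathcal Q_j}v(Q)\chi_Q.$$
On the double of a cube in $\mathcal Q_j$, the map $u_{j-1}$ is constant and $Y_j$ has a fixed direction. All area sums therefore vanish, and $u$ is balanced. The gradients of the terms of $\lambda$ are uniformly bounded and have disjoint supports, so $\lambda$ is Lipschitz.

Fix a sequence of labels $(\xi_j)$, and let $\mathcal C$ be the set of limit points with these first labels. On $\mathcal C$, the map $u$ has the constant value $\sum b^{-j}\xi_j$, which can be any point of $[0,1]^d$.

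If the labels of two points of $\mathcal C$ first differ at generation $j$, their distance is $O(b^{-2j})$, while
$$\|\Delta\lambda\|\ge3b^{-2j}-2b^{-2j}=b^{-2j}.$$
Thus $\lambda$ is bi-Lipschitz on $\mathcal C$, uniformly in $(\xi_j)$. Its image is a self-similar set with $N$ disjoint pieces of ratio $b^{-2}$, and so has dimension $t_b$.

Scale $\lambda$ as above and take $\eta$ small. Then (11) gives $\|\Delta z\|\ge\|\Delta\lambda\|/2$ on $\mathcal C$. By (F3), the resulting map $x_b$ satisfies $\dim_Hx_b(\Gamma)\ge d+t_b$.

Finally, choose the cubes $\Gamma_b$, for all large $b$, pairwise disjoint inside a compact subset of $\Gamma_0$. Let $x=x_b$ on $\Gamma_b$ and $x=0$ elsewhere. If $\gamma$ and $\gamma'$ lie in different cubes, let $\gamma''$ be a point of $[\gamma,\gamma']$ on the boundary of the first. Apply (12) to the pairs $(\gamma,\gamma'')$ and $(\gamma'',\gamma')$. Changing the point at which $B$ is evaluated costs a product of two factors $O(\|\gamma'-\gamma\|^{1/2})$. So $x$ satisfies (12) with a larger constant. It is admissible, and
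$$\dim_Hx(\Gamma)\ge\sup_b(d+t_b)\ge d_*.\qquad\square$$

**Corollary 1.** *Assume (A1) and (A2). There is an admissible solution mapping whose image contains a ball if and only if $2k\ge n+m$. If $2k<n+m$, the image of every admissible solution mapping has Lebesgue measure zero.*

**Proof.** We have $d_*=n$ exactly when $2k\ge n+m$. Apply Theorems 2 and 3. □

**Example 1.** Let $m\le n$, and let $A$ be the closed ball of radius $1/(4m)$ about the origin. Take any skew-symmetric matrices $M_i$ with $\|M_i\|\le1$, and put
$$\kappa(y,x)=y-x,\qquad H_i(x,y)=\tfrac12\langle x,y-x\rangle,\qquad T_i(\gamma,x)=e_i+\tfrac12x+M_ix.$$
Both $H_i$ and $T_i$ are strongly monotone with modulus $1/2$. The vectors $G_i=e_i+x+M_ix$ are linearly independent on $A$, since $\|G_i-e_i\|\le1/(2m)$.

The constraint maps given by Theorem 3 thus yield problems with affine operators that satisfy all the hypotheses of Duy *et al.* (2022, Theorem 2). Table 1 lists the dimensions attained when $n=6$.

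**Table 1. Largest dimension of $x(\Gamma)$ for $n=6$**

| $k$ | Bound from $1/2$-Hölder continuity | $m=1$ | $m=2$ | $m=4$ | $m=6$ |
|---|---|---|---|---|---|
| 1 | 2 | 2 | 2 | 2 | 1 |
| 2 | 4 | 4 | 4 | 3 | 2 |
| 3 | 6 | 5.5 | 5 | 4 | 3 |
| 4 | 6 | 6 | 6 | 5 | 4 |
| 5 | 6 | 6 | 6 | 6 | 5 |

**Remark 1.** The common-solution hypothesis cannot be omitted from Corollary 1. Every solution of the first component belongs to $S(\gamma)$. Applying Theorem 3 to $F_1$ alone shows that, without this hypothesis, $\bigcup_\gamma S(\gamma)$ can contain a ball whenever $2k\ge n+1$.

**Remark 2.** In a step-two Carnot group $\mathbb R^d\times\mathbb R^m$, the squared distance is comparable to
$$\|\Delta u\|^2+\|\Delta z-\tfrac12[u,\Delta u]\|.$$
Apply part (a) of the proof of Theorem 3 with $B(u,z)v=\frac12[u,v]$ near the origin. Whenever $2k\ge d+2m$, it gives a $1/2$-Hölder map on $[0,1]^k$ whose image contains a ball. The group has Hausdorff dimension $d+2m$, so this condition is also necessary. We do not know an earlier proof of the case of equality for general step-two groups.

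**Remark 3.** The estimates of Yen (1995), Lee *et al.* (1998) and Mordukhovich and Nghia (2016) control the norm of the change in the solution. Examples in which the exponent $1/2$ is optimal are known; see, for instance, Svaiter (2018). Theorems 1–3 go further under (A1) and (A2). For each fixed system of criteria, they identify all admissible solution mappings into $\operatorname{int}A$ and the exact dimension that an image can reach.

The counting in Theorem 2 is of the same kind as the dimension comparison of Balogh *et al.* (2009). Related Euclidean filling problems were studied by Stong (1998) and Shchepin (2010). The lifting theorem for curves of Lyons and Victoir (2007) excludes the exponent $1/2$ needed here.

Three devices in our proofs are borrowed. Step 4 of Lemma 1 follows the principle for uniformly spread measures of Laczkovich (1992) and Sodin and Tsirelson (2010). Cancelling an error by fast loops, as in Lemma 2, goes back to Nash (1954). The recursion in Lemma 3 is a second-order scheme of the type used by Davie (2008).

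## 4. Conclusions

We have treated the Hölder continuity problem of Duy *et al.* (2022) for smooth, strongly monotone criteria with independent gradients, a common solution, and a feasible set at the solution that is Lipschitz in the parameter. In this setting the refined error bound (2) gives every restriction on solution mappings into the interior of the domain. The largest dimension of an image is $\min\{2k,k+(n-m)/2,n\}$, and a ball can be filled exactly when $2k\ge n+m$.

When $d_*$ is not an integer, we have not shown that the image can have positive $d_*$-dimensional Hausdorff measure. It also remains to treat criteria whose gradients $G_i$ are only Lipschitz or have variable rank.
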